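# THE COST OF UNKNOWN DETECTOR EFFICIENCIES IN POSITRON EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

In positron emission tomography (PET), the chance that a photon pair is recorded is the product of the efficiencies of two detectors. We study the planar model of Johnstone and Silverman when the efficiency is an unknown measurable function on the detector ring, bounded above and away from zero, and no calibration scan is available. The images are uniformly bounded densities in their ellipsoid of smoothness $p>1$. No estimator is uniformly consistent over this class. Nevertheless, a single estimator attains the mean integrated square error rate $n^{-p/(p+2)}$ of a calibrated scanner, locally uniformly on a dense open set of images. The rate holds over the whole class once finitely many moments of the image are supplied, and the centroid is enough if the upper and lower bounds on the image are in a ratio less than $3+2\sqrt2$. For known centroid, in the limit of nearly uniform images and efficiencies, we find the exact minimax constant: $n$ uncalibrated counts are worth $\pi^2n/(\pi^2+6)$ calibrated counts.

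*AMS subject classifications.* Primary 62G05; secondary 62C20, 44A12.

*Key words and phrases.* Biased sampling, equivalent sample size, Hankel matrix, minimax, Radon transform, self-calibration.

## 1. Introduction.

A PET scanner observes a line through the site of each radioactive emission. Johnstone and Silverman (1990), referred to below as JS, found how quickly the density of emissions can be estimated from such lines, and expressed the answer through equivalent sample sizes. They also showed that the rate survives when lines are lost at random, provided that the probability of detection is known and bounded away from zero.

One component of that probability belongs to the instrument. Detectors differ in efficiency, and a line joining the points $u$ and $v$ of the ring is recorded with probability $e(u)e(v)$. The function $e$ is ordinarily measured by scanning a known source. Suppose that this has not been done. Can the patient's own scan calibrate the detectors, and how many counts does that cost?

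The image is a function of two variables and $e$ of only one, so the cost might be expected to be negligible. It is not, for two reasons. Some images can be altered in a way that a change of efficiencies conceals exactly. Moreover, a fraction $6/\pi^2$ of the variance in the JS risk comes from the harmonic part of the image, which is itself determined by a function on the ring. Near the uniform image, ignorance of $e$ doubles the variance of precisely this part.

Section 2 represents the distribution of the data by an operator on the ring, on which the efficiencies act by multiplication. The results are stated in Section 3. Section 4 deals with identifiability and stability. Section 5 constructs the estimators, which require no smoothness of $e$, and Section 6 gives matching lower bounds. Section 7 lists some questions that remain.

The product model is standard in PET normalization; see Defrise et al. (1991). Algorithms that extract normalization factors from emission data include those of Badawi and Marsden (1999) and Salomon et al. (2012). The idea of identifying a nuisance through the consistency of tomographic data appears in Natterer (1993) and Defrise, Rezaei and Nuyts (2012) for attenuation, and in Basu and Bresler (2000) for unknown viewing angles. Exact minimax constants for tomography with a known operator are given by Cavalier (2000) and Hohmann and Holzmann (2016). Cavalier and Hengartner (2005) and Hoffmann and Reiss (2008) allow an unknown operator, but have a separate noisy observation of it. We know of no earlier minimax theory for unknown detector efficiencies.

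## 2. The model and some preliminaries.

**2.1. *The uncalibrated scanner.*** Let $B\subset\mathbb C$ be the unit disc and $\mathbb T$ its boundary, with uniform probability measures $\mu$ and $\sigma$. Describe a line by its end points $u,v=\exp i(\varphi\pm\omega)$, taken in random order. In these coordinates the reference measure and the normalized Radon transform of JS are
$$d\lambda=\tfrac12|u-v|^2\,d\sigma(u)\,d\sigma(v),\qquad Pf(u,v)=\int_0^1f\{tu+(1-t)v\}\,dt .$$
A line with uniform direction through a point with law $f\,d\mu$ has law $Pf\,d\lambda$.

We use the singular value decomposition described in Marr (1974) and in Section 2.3 of JS. The Zernike polynomials $\varphi_{jk}$, $j,k\ge0$, of degree $j+k$, form an orthonormal basis of $L^2(\mu)$. They satisfy $|\varphi_{jk}|\le(j+k+1)^{1/2}$, $\varphi_{j0}(x)=(j+1)^{1/2}x^j$ and $P\varphi_{jk}=(j+k+1)^{-1/2}\psi_{jk}$, where
$$\psi_{jk}=\frac{\sin(j+k+1)\omega}{\sin\omega}\exp\{i(j-k)\varphi\}=\frac{u^{j+1}v^{-k}-v^{j+1}u^{-k}}{u-v}.\tag{2.1}$$

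Fix $p>1$, $C>0$, $0\le m<1<M$ and $L>1$. Our class of images is
$$\mathcal F=\Big\{f=1+\sum_{(j,k)\ne(0,0)}f_{jk}\varphi_{jk}:\ \sum_{(j,k)\ne(0,0)}(j+1)^p(k+1)^p|f_{jk}|^2\le C^2,\ \ m\le f\le M\Big\}.$$
It is compact in $L^2(\mu)$, and topological statements about it refer to this norm. The pointwise bounds must be imposed separately. Contrary to Proposition 2.3 of JS, the ellipsoid is not uniformly bounded for $p\le2$, since $\sum_j|\varphi_{j0}(1)|^2(j+1)^{-p}$ then diverges.

We observe $n$ independent pairs $(U_i,V_i)$ whose density with respect to $\lambda$ is
$$q(u,v)=e(u)e(v)Pf(u,v).$$
Here $f\in\mathcal F$, and $e$ is a positive measurable function with $\sup e\le L\inf e$, scaled so that $q$ integrates to 1. Thus $L^{-1}\le e\le L$. Let $\Theta$ be the set of these pairs $(f,e)$.

**2.2. *An operator on the ring.*** Write $\|\cdot\|$ for the $L^2$ norm of a function or the Hilbert–Schmidt norm of an operator, and $\|\cdot\|_{\rm op}$ for the operator norm. In a product of operators, a function acts by multiplication; $X(h)$ denotes the operator $X$ applied to $h$. The entries of an operator on $L^2(\sigma)$ are $X_{ab}=\langle X(z^b),z^a\rangle$, $a,b\in\mathbb Z$.

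For a symmetric $g\in L^2(\lambda)$, let $[g]$ be the operator with kernel $(1-\bar uv)g(u,v)$. It is Hermitian when $g$ is real, and $\|[g]\|^2=2\|g\|^2$. Extend (2.1) to all integer indices. Then $[\psi_{ab}]$ has kernel $u^a\bar v^{\,b}-u^{-b-1}\bar v^{\,-a-1}$. Hence the $\psi_{ab}$ with $a+b\ge0$ are orthonormal, and
$$[g]_{ab}=\int g\bar\psi_{ab}\,d\lambda,\qquad \bar\psi_{ab}=\psi_{ba},\qquad\psi_{ab}=-\psi_{-b-1,-a-1}.$$

Put $A=A_f=[Pf]$. Its entries vanish except for
$$A_{jk}=-A_{-k-1,-j-1}=(j+k+1)^{-1/2}f_{jk},\qquad j,k\ge0.\tag{2.2}$$
Thus $A$ preserves the Hardy space $H_+$ spanned by $1,z,z^2,\dots$. This is a form of the classical range conditions; for a related description by Hilbert transforms, see Pestov and Uhlmann (2004). The operator corresponding to the data is
$$Q=[q]=eAe.$$

Two identities will be important. Write $\eta^\oplus(u,v)=\eta(u)+\eta(v)$. Then
$$(z^j)^\oplus=\psi_{j0}-\psi_{j-1,-1},\qquad j\ge1.\tag{2.3}$$
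For $j\ge2$, this splits a small change of efficiency into two orthogonal parts of equal norm, one in the range of $P$ and one orthogonal to it. For $j=1$ the second part is zero.

Next, the function $\phi=A(1)$ extends analytically to the disc as
$$\phi(z)=\sum_{j\ge0}z^j\int\bar x^jf\,d\mu=\int\frac{f(x)}{1-\bar xz}\,d\mu(x),\qquad\text{so that }\operatorname{Re}\phi\ge\tfrac12.\tag{2.4}$$
We call $\int x^jf\,d\mu$, $j\ge1$, the *harmonic moments* of $f$. The first is the centroid.

**2.3. *Smoothness and sampling error.*** Let $\ell(a)=\max(a+1,-a)$, and let $\Pi_K$ be the orthogonal projection onto $V_K=\operatorname{span}\{z^a:\ell(a)\le K\}$. Define $\|X\|_*^2=\sum\{\ell(a)-\frac12\}|X_{ab}|^2$. By (2.2), $\|A_h\|_*=\|h\|$ for all $h\in L^2(\mu)$, and for $f\in\mathcal F$,
$$\sum_{a,b}\{\ell(a)-\tfrac12\}\ell(a)^p\ell(b)^p|(A_f-A_1)_{ab}|^2\le C^2.\tag{2.5}$$

Set $s=(p+1)/2$. Call a family of functions on $\mathbb T$, scalar or $L^2(\sigma)$-valued, *regular* if it is bounded in the Sobolev space $H^s$. A regular family is uniformly bounded and satisfies $\|(I-\Pi_K)h\|\le cK^{-s}$. Here and below, $c$ is a constant that may change from line to line. Since $s>\frac12$, regularity is preserved by multiplication by regular scalar functions, and by taking reciprocals of scalar functions bounded away from zero. By (2.5), the kernels $u\mapsto A_f(u,\cdot)$ are regular.

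The marginal density of $U_i$ is $\operatorname{Re}Q(1)=e\alpha$, where
$$\alpha(u)=\operatorname{Re}A(e)(u)=\int\tfrac12|u-v|^2Pf(u,v)e(v)\,d\sigma(v)\ge L^{-1}\operatorname{Re}\phi(u)\ge(2L)^{-1}.\tag{2.6}$$
The functions $\alpha$ are regular, however rough $e$ may be. Let $\mathcal W$ be the set of ratios $\tilde\alpha/\alpha$ formed from two points of $\Theta$. It is regular, bounded away from zero and relatively compact in the uniform norm.

Finally, put $\hat Q_{ab}=n^{-1}\sum_i\bar\psi_{ab}(U_i,V_i)$ and $N=\hat Q-Q$. The matrix $N$ has mean zero. Since $q$ is bounded, every finite array $Y$ satisfies
$$E\Big|\sum N_{ab}\bar Y_{ab}\Big|^2\le cn^{-1}\|Y\|^2.\tag{2.7}$$
The next two propositions are proved in the Appendix.

PROPOSITION 2.1. *If $\beta$ is a bounded scalar function and $h$ belongs to a regular family, then*
$$\|\Pi_K(\beta h)\|\le\|h\|_\infty\|\Pi_{4K}\beta\|+cK^{-s}\|\beta\|_\infty .$$

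PROPOSITION 2.2. *If $J^3\le n$, then $E\|\Pi_JN\Pi_J\|_{\rm op}^2\le cJ/n$, uniformly over $\Theta$.*

## 3. Main results.

**3.1. *Rates of convergence.*** For $r\ge0$, define
$$R_r(n)=\inf_{\hat f}\sup_{(f,e)\in\Theta}E\|\hat f-f\|^2 ,$$
where $\hat f$ may use the sample, the constants defining $\Theta$, and the first $r$ harmonic moments of $f$. The case $r=0$ allows no side information. We write $a_n\approx b_n$ if $a_n/b_n$ stays bounded away from zero and infinity as $n\to\infty$.

THEOREM 3.1. *Let $p>1$, $C>0$, $0\le m<1<M$ and $L>1$.*

(a) $\inf_nR_0(n)>0$.

(b) *There is a finite $r$, depending on these constants, such that $R_r(n)\approx n^{-p/(p+2)}$. If $M<(3+2\sqrt2)m$, then $r=1$ suffices.*

(c) *There are estimators $\hat f_n$ using no side information, and a dense open set $\mathcal G\subset\mathcal F$, such that each point of $\mathcal G$ has a neighbourhood $\mathcal U$ with*
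$$\sup_{(f,e)\in\Theta,\ f\in\mathcal U}E\|\hat f_n-f\|^2=O(n^{-p/(p+2)}).$$
*No estimator has a faster rate uniformly on a nonempty open subset of $\mathcal F$.*

Parts (a) and (c), and the first assertion of (b), allow images that vanish on part of the disc. We shall also see that the two coordinates of the centroid cannot be replaced by any single continuous real functional of $f$.

**3.2. *Equivalent sample sizes.*** Let $R_{\rm cal}(n)$ be the minimax risk over $\Theta$ when $e$ is known up to scale. JS computed the constant
$$c_*=\frac12\Big\{\frac{\pi^2p}{3(p+4)}\Big\}^{p/(p+2)}(p+2)^{2/(p+2)}C^{4/(p+2)}$$
for linear estimators, with variances evaluated at the uniform image. We use the true risk and arbitrary estimators, and let the class approach uniformity.

THEOREM 3.2. *Fix $p>1$ and $C>0$, and take $m=1-\delta$ and $M=L=1+\delta$. As $n\to\infty$ and then $\delta\to0$,*
$$n^{p/(p+2)}R_{\rm cal}(n)\to c_*,\qquad n^{p/(p+2)}R_1(n)\to\Big(1+\frac6{\pi^2}\Big)^{p/(p+2)}c_* .$$
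*The limit in $n$ may be either the upper or the lower limit.*

In this limit, a calibrated scanner needs only
$$\frac{\pi^2}{\pi^2+6}\,n=(0.6219\ldots)\,n$$
counts to match $n$ counts from an uncalibrated one. The fraction depends on neither $p$ nor $C$. The corresponding increase in risk is about 27% for $p=2$ and 40% for $p=5$.

## 4. Identifiability and stability.

**4.1. *Images that cannot be distinguished.*** For small $b\in\mathbb C$, let $h_b(x)=1-\operatorname{Re}(\bar bx)$. Since $h_b$ is affine along every line, direct integration gives
$$P(h_b^{-2})(u,v)=\frac1{h_b(u)h_b(v)} .$$
The image $f\propto h_b^{-2}$, seen with efficiency $e\propto h_b$, therefore gives $q=1$ whatever the value of $b$.

The term of degree $k$ in the power series of $h_b^{-2}$ has ellipsoid norm at most $(k+1)^{p+1}|b|^k$. These pairs consequently lie in $\Theta$ for all small $b$, which proves Theorem 3.1(a). No continuous real function is injective on a disc of values of $b$, which proves the remark following that theorem.

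Ambiguity also occurs away from the ring. Suppose that $f(x)=\rho(|y|)$, where $y=x-b$, is supported in $B$. A line at signed distance $t$ from $b$ satisfies $|u-b|\,|v-b|=|(1-|b|^2)\exp(i\varphi)-2bt|$. An integration by parts along the line gives $|u-b|^2|v-b|^2Pf=P\tilde f$, where
$$\tilde f(x)=\big|1-|b|^2-2\bar by\big|^2\rho(|y|)-4|b|^2\int_{|y|}^\infty\tau\rho(\tau)\,d\tau .$$
If $\rho$ is nonincreasing and $0<|b|\le\frac14$, the integral is at most $\frac12\rho(|y|)$, so $\tilde f\ge0$. Its part that is odd in $y$ is nonzero. Thus a slightly off-centre uniform cylinder cannot be distinguished from a certain nonuniform one.

**4.2. *Rigid images.*** For $0\le r\le\infty$, let
$$I_r=\{(a,b):a<0\le b\}\cup\{(a,0):0\le a\le r\}.$$
If two densities share their first $r$ harmonic moments, the difference of their operators vanishes on $I_r$. Say that $f\in\mathcal F$ is *$r$-rigid* if both of the following hold.

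(R1) If $w$ is positive and continuous, and $wAw=A_{\tilde f}$ for some $\tilde f\in\mathcal F$ sharing the first $r$ harmonic moments of $f$, then $w=1$.

(R2) If $\eta\in L^2(\sigma)$ is real and $\eta A+A\eta$ vanishes on $I_r$, then $\eta=0$.

LEMMA 4.1. *Every $f\in\mathcal F$ is $\infty$-rigid. If $M<(3+2\sqrt2)m$, every $f\in\mathcal F$ is $1$-rigid.*

PROOF. Write $g=Pf$. In (R1), put $\eta=\log w$ and $\Lambda=g\int_0^1\exp(t\eta^\oplus)\,dt$. Then $P\tilde f-g=\Lambda\eta^\oplus$, and $\Lambda$ lies between $g$ and $P\tilde f$. In (R2), put $\Lambda=g$. In both cases $[\Lambda\eta^\oplus]$ vanishes on $I_r$, $m\le\Lambda\le M$, and $\Lambda>0$ wherever $g>0$. We must show that $\eta=0$.

Let $r=1$. With $\eta_j$ the Fourier coefficients of $\eta$, define
$$y=\eta^\oplus-2\operatorname{Re}\sum_{j\ge2}\eta_j\psi_{j0}=2\eta_0+2\operatorname{Re}\Big(\eta_1\psi_{10}-\sum_{j\ge2}\eta_j\psi_{j-1,-1}\Big),$$
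using (2.3). Then $\Lambda\eta^\oplus\perp y$, while $\langle\eta^\oplus,y\rangle=\|y\|^2\ge\frac12\|\eta^\oplus\|^2$. Since $|2\Lambda-(M+m)|\le M-m$,
$$0=2\langle\Lambda\eta^\oplus,y\rangle\ge\{M+m-\sqrt2(M-m)\}\|y\|^2 .$$
The factor in braces is positive under the stated condition. Hence $y=0$ and $\eta=0$.

Let $r=\infty$. We begin with the usual argument that marginals determine a scaling; compare Csiszár (1975). Since $[\Lambda\eta^\oplus](1)=0$,
$$\int\Lambda(\eta^\oplus)^2\,d\lambda=2\int\eta\operatorname{Re}\{[\Lambda\eta^\oplus](1)\}\,d\sigma=0 .$$
Thus $g\eta^\oplus=0$ almost everywhere. This gives $\eta=-A(\eta)/\phi$, so $\eta$ has a continuous version.

The line from $u$ through $x$ meets the ring again at $\iota_x(u)=(x-u)/(1-\bar xu)$. For $f\,d\mu$-almost every $x$, we therefore have $\eta\circ\iota_x=-\eta$. Choose two distinct interior points $x,x'$ with this property. The maps $\iota_x$ and $\iota_{x'}$ are distinct half-turns of the Poincaré disc, so their product is a hyperbolic Möbius transformation. All its orbits on $\mathbb T$, except the repelling fixed point, converge to one point. The continuous invariant function $\eta$ is therefore constant, and the constant is zero. □

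Call a polynomial in $\mathcal F$ *interior* if it satisfies the ellipsoid inequality strictly, and both pointwise bounds strictly on the closed disc.

LEMMA 4.2. *The $0$-rigid interior polynomials are dense in $\mathcal F$.*

PROOF. The measure $\mu$ is the law of one coordinate of a uniform point on the sphere in $\mathbb C^2$, and $\varphi_{jk}$ lifts to a spherical harmonic of degree $j+k$. The Poisson kernel of the sphere is positive, so the Abel means $\sum t^{j+k}f_{jk}\varphi_{jk}$, $0<t<1$, of any $f\in\mathcal F$ remain in $\mathcal F$. Their series converge uniformly. Mixing them with the constant 1 and truncating shows that interior polynomials are dense.

For a polynomial involving only $j,k<d$, the operator $A$ has diagonal blocks $F$ and $-F^T$ in the bases $(z^j)_{0\le j<d}$ and $(z^{-j-1})_{0\le j<d}$. Here $F$ is Hermitian and $F_{00}=1$. It suffices to prove rigidity for almost every such $F$ when $d\ge18$. We may assume that $F$ is invertible.

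Suppose that $wAw$, or $\eta A+A\eta$, preserves $H_+$. We show that $w$, or $\eta$, is constant; the $(0,0)$ entry then gives (R1) and (R2). Rescale $w$ to have mean 1, and subtract the mean from $\eta$. Define $d\times d$ matrices
$$G=(w_{-j-k-1}),\quad T=(w_{j-k})\qquad\text{or}\qquad G=(\eta_{-j-k-1}),\quad T=I .$$
In each case $G$ is a Hankel matrix, and $T$ is invertible and a real-affine function of $G$. Compressing the operator to $V_d$ and taking its lower left block gives
$$GFT=(GFT)^T.\tag{4.1}$$

Suppose first that $G=0$. Then $\Pi_dw\Pi_d=\Pi_d$, or $\Pi_d\eta\Pi_d=0$. Choose $h\in H_+\cap V_d$ with $A(h)=1$. The operator sends $h$ to $w$, or to $\eta$. This real function thus lies in $H_+$ and is constant.

It remains to exclude $G$ of rank $k$, $1\le k\le d$. These Hankel matrices form a semialgebraic set of real dimension at most $8k$. This is clear for $k=d$. For $k<d$, one of the first $k+1$ columns is a combination of its predecessors. The resulting recurrence expresses the first $d$ of the $2d-1$ defining entries polynomially in at most $2k$ complex parameters. The same argument, started from the last column, deals with the last $d$ entries.

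Fix $G$, and let $\mathcal C$ be its column space. On all complex matrices, the map $F\mapsto GFT-(GFT)^T$ has range $\mathcal C\wedge\mathbb C^d$, of dimension $k(2d-k-1)/2$. Hermitian matrices span all matrices over $\mathbb C$. Hence (4.1) imposes at least this many independent real conditions on a Hermitian $F$. For $d\ge18$,
$$k(2d-k-1)/2\ge k(d-1)/2>8k .$$
The Hermitian matrices satisfying (4.1) for some $G\ne0$ therefore form a semialgebraic set of dimension less than $d^2$. This set is a cone, so it meets the hyperplane $F_{00}=1$ in a null set. □

**4.3. *From rigidity to stability.*** Call $\mathcal U\subset\mathcal F$ *$r$-stable* if there is a constant $c$ such that
$$\|w-1\|\le c\,\|wA_fw-A_{\tilde f}\|_{\rm op}\tag{4.2}$$
for all $w\in\mathcal W$, $f\in\mathcal U$ and $\tilde f\in\mathcal F$ such that $f$ and $\tilde f$ share their first $r$ harmonic moments.

PROPOSITION 4.3. *The class $\mathcal F$ is $r$-stable for some finite $r$, and is $1$-stable if $M<(3+2\sqrt2)m$. Every $0$-rigid image has a $0$-stable neighbourhood.*

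PROOF. Suppose that one of the assertions fails. By compactness and Lemma 4.1, there are then triples $(f_i,\tilde f_i,w_i)$ with the following properties. The two images share $r_i$ moments, where $r_i\to r\in\{0,1,\infty\}$. The $f_i$ converge to an $r$-rigid $f$. Finally, with $t_i=\|w_i-1\|>0$,
$$\|w_iA_iw_i-\tilde A_i\|_{\rm op}=o(t_i).\tag{4.3}$$
Pass to a subsequence on which $\tilde f_i$ converges, $w_i$ converges uniformly, and $\eta_i=(w_i-1)/t_i$ converges weakly to some $\eta$. By (R1), $w_i\to1$.

Consider
$$X_i=(w_iA_iw_i-A_i)/t_i=\eta_iA_iw_i+A_i\eta_i .$$
Its entries converge to those of $\eta A+A\eta$. By (4.3), those in $I_r$ converge to zero. So (R2) gives $\eta=0$.

Let $\Pi_-$ be the projection onto $H_+^\perp$. By (4.3), $\|\Pi_-X_i(1)\|\to0$. Now
$$X_i(1)=\eta_i\phi_i+\eta_iA_i(w_i-1)+A_i(\eta_i).$$
The second term tends to zero in norm because $A_i(w_i-1)\to0$ uniformly. So does the third, because $A_i\to A$ in norm and $A$ is compact. Hence $\|\Pi_-(\phi_i\eta_i)\|\to0$. By (2.4), $1/\phi_i$ is analytic and bounded by 2, so
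$$\|\Pi_-\eta_i\|=\|\Pi_-\{\phi_i^{-1}\Pi_-(\phi_i\eta_i)\}\|\le2\|\Pi_-(\phi_i\eta_i)\|\to0 .$$
Since $\eta_i$ is real and its mean tends to zero, this contradicts $\|\eta_i\|=1$. □

## 5. Upper bounds.

Let $K\approx n^{1/(p+2)}$ be an integer, so that $K^{-2s}\approx K/n$ and $K^3=o(n)$. Assume that $f$ lies in an $r$-stable set $\mathcal U$ and that its first $r$ harmonic moments are known. Constants may depend on $\mathcal U$, but the estimators will not.

**5.1. *A pilot estimate.*** Use a fraction $\gamma\le\frac12$ of the sample to form $\hat Q$, and put $J=17K$. Among the points of $\Theta$ with the given moments, choose $(\tilde f,\tilde e)$ to minimize $\|\Pi_J(\tilde Q-\hat Q)\Pi_J\|_{\rm op}$ to within $1/n$, where $\tilde Q=\tilde e\tilde A\tilde e$. The choice can be made measurably from a countable subset whose compressed matrices are dense. Define
$$\Delta=\|\Pi_J(Q-\tilde Q)\Pi_J\|_{\rm op}+K^{-s},\qquad\beta=e-\tilde e .$$
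The true parameter is a candidate, so Proposition 2.2 gives, for large $n$,
$$E\Delta^2\le cK/(\gamma n).\tag{5.1}$$

LEMMA 5.1. $\|A-\tilde A\|_{\rm op}+\|\Pi_{4K}\beta\|\le c\Delta$.

PROOF. The difference of the marginal densities, $\beta_0=e\alpha-\tilde e\tilde\alpha=\operatorname{Re}(Q-\tilde Q)(1)$, is bounded and has $\|\Pi_{16K}\beta_0\|\le\Delta$. Put $w=\tilde\alpha/\alpha\in\mathcal W$ and $\beta_1=e-\tilde ew=\beta_0/\alpha$. Two applications of Proposition 2.1 give
$$\|\Pi_{4K}\beta_1\|\le c\Delta,\qquad\|\Pi_K\beta_1A\|\le c\Delta .$$
For $Z=wAw-\tilde A$ we have
$$\tilde eZ\tilde e=Q-\tilde Q-\beta_1Ae-\tilde ewA\beta_1 ,$$
and so $\|\Pi_K\tilde eZ\tilde e\Pi_K\|_{\rm op}\le c\Delta$. The kernel $Z$ is regular and Hermitian, whence $\|Z-\Pi_KZ\Pi_K\|\le cK^{-s}$. On $V_K$, the operator $\Pi_K\tilde e\Pi_K$ is at least $L^{-1}I$. It follows that $\|Z\|_{\rm op}\le c\Delta$, and (4.2) gives $\|w-1\|\le c\Delta$. To finish, use $\|wAw-A\|\le c\|w-1\|$ and $\beta=\beta_1+\tilde e(w-1)$. □

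**5.2. *An orthogonal series adapted to the efficiencies.*** From now on, $\hat Q$ and $N$ refer to the remaining observations. Then
$$\hat Q=\tilde eA\tilde e+D+N,\qquad D=\beta Ae+\tilde eA\beta .\tag{5.2}$$
Lemma 5.1 and Proposition 2.1 give $\|\Pi_K\beta A\|\le c\Delta$, and hence $\|\Pi_KD\Pi_K\|\le c\Delta$.

Only the low frequencies of $e$ have been estimated, so we do not divide by $\tilde e$. We use it as a weight instead. Orthonormalize $1,z^{-1},z,z^{-2},\dots$ in $L^2(\tilde e\,d\sigma)$, obtaining functions $\pi_a\in V_{\ell(a)}$ with positive leading coefficients. Put $\pi_{ab}(u,v)=\pi_a(u)\bar\pi_b(v)$. A square-integrable kernel has the expansion
$$X=\sum X^\circ_{ab}\pi_{ab},\qquad X^\circ_{ab}=\langle\tilde eX\tilde e,\pi_{ab}\rangle .$$

LEMMA 5.2. *For nonnegative nondecreasing sequences $\rho$ and $\rho'$, the sum $\sum\rho_{\ell(a)}\rho'_{\ell(b)}|X^\circ_{ab}|^2$ lies between $L^{-2}$ and $L^2$ times the same sum formed from $X_{ab}$. If $L=1+\delta\le2$, then $\|\pi_a-z^a\|^2\le c\delta$.*

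PROOF. For a function $h=\sum h_a^\circ\pi_a$ of one variable, summation by parts gives
$$\sum_a\rho_{\ell(a)}|h_a^\circ|^2=\sum_{j\ge0}(\rho_{j+1}-\rho_j)\inf_{y\in V_j}\int|h-y|^2\tilde e\,d\sigma ,$$
where $\rho_0=0$ and $V_0=\{0\}$. Replacing $\tilde e$ by 1 changes this by a factor between $L^{-1}$ and $L$. Apply this to each variable in turn.

The monic multiple $z^a+h$ of $\pi_a$ has $h\perp z^a$ in $L^2(\sigma)$, and has weighted norm no larger than that of $z^a$. Hence
$$L^{-1}(1+\|h\|^2)\le\int|z^a+h|^2\tilde e\,d\sigma\le L,$$
which gives the second assertion. □

We use the taper of Pinsker (1980) and JS,
$$t_{ab}=\big(1-\{\ell(a)\ell(b)/K\}^{p/2}\big)_+ ,$$
except that $t_{ab}=1$ when $\ell(a)=\ell(b)=1$. Define
$$SX=\sum_{a,b}t_{ab}\langle X,\pi_{ab}\rangle\pi_{ab},$$
which depends only on $\Pi_KX\Pi_K$. The coefficients $(A_1)^\circ_{ab}$ vanish unless $\ell(a)=\ell(b)=1$. Lemma 5.2, with (2.5) and (2.7), therefore gives
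$$\|S(\tilde eA\tilde e)-A\|_*^2\le L^4C^2K^{-p},\tag{5.3}$$
$$\|SX\|_*^2\le cK\|\Pi_KX\Pi_K\|^2,\tag{5.4}$$
$$E\|SN\|_*^2\le\frac cn\sum_{\ell(a)\ell(b)\le K}\ell(a)\le\frac{cK^2}n.\tag{5.5}$$

Let $\mathcal RX$ be the real function $h\in L^2(\mu)$ that minimizes $\|A_h-X\|_*$. Since $h\mapsto A_h$ is an isometry, $\mathcal R$ is a real-linear contraction with $\mathcal RA_f=f$. Take $\gamma=\frac12$ and $\hat f=\mathcal RS\hat Q$. By (5.1)–(5.5),
$$E\|\hat f-f\|^2\le c(K^{-p}+K^2/n)=O(n^{-p/(p+2)}).$$
Proposition 4.3 now gives the upper bounds in Theorem 3.1(b). For part (c), let $\mathcal G$ be the union of all open $0$-stable sets. It is dense by Lemma 4.2 and Proposition 4.3.

**5.3. *Attaining the constant.*** Take $m=1-\delta$ and $M=L=1+\delta$, with $\delta\le\frac12$. These classes are nested, and the largest is 1-stable. The constants $c$ below can therefore be chosen independently of $\delta$ and $\gamma$.

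The term $D$ in (5.2) contributes at the order of the risk. We remove it by a one-step correction on the split sample, in the manner of Bickel (1982). Define
$$\mathcal Lh=hA_1+A_1h=[h^\oplus],\qquad\Gamma X=\sum_{j=2}^K(X_{-j,0}z^{-j}+X_{0,-j}z^j).$$
Then $\|\mathcal Lh\|\le c\|h\|$ and $\|\Gamma X\|\le\sqrt2\|\Pi_KX\Pi_K\|_{\rm op}$. By (2.2), $\Gamma$ annihilates every $A_f$. By (2.3), $\Gamma\mathcal Lh$ is the part of $h$ with frequencies $2\le|j|\le K$, and frequencies $|j|>K$ do not affect $\Pi_K(\mathcal Lh)\Pi_K$. Our estimator is
$$\hat f=\mathcal RS\{\hat Q-\mathcal L\Gamma(\hat Q-\tilde Q)\}.\tag{5.6}$$

The functions $e-1$, $\tilde e-1$ and $\beta$, and the kernel $A-A_1$, are bounded by $2\delta$. Write $\beta Ae-\beta A_1=\beta A(e-1)+\beta(A-A_1)$, and treat the other term of $D$ in the same way. Proposition 2.1 and Lemma 5.1 give
$$\|\Pi_K(D-\mathcal L\beta)\Pi_K\|\le c\delta\Delta .$$
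With $X=A-\tilde A$, we have $\hat Q-\tilde Q=\tilde eX\tilde e+D+N$, and
$$\|\Gamma(\tilde eX\tilde e)\|=\|\Gamma(\tilde eX\tilde e-X)\|\le c\delta\|X\|_{\rm op}\le c\delta\Delta .$$
After compression to $V_K$, the matrix in braces in (5.6) therefore equals
$$\tilde eA\tilde e+N^\dagger+Y,\qquad N^\dagger=N-\mathcal L\Gamma N,$$
apart from an error of Hilbert–Schmidt norm at most $c\delta\Delta$. Here $Y$ is $\mathcal L$ applied to the part of $\beta$ with frequencies $|j|\le1$.

We have $Y=\Pi_2Y\Pi_2$ and $\|Y\|\le c\Delta$. Replacing $Y$ by $\tilde eY\tilde e$ adds another error of norm at most $c\delta\Delta$, and Lemma 5.2 gives $\|S(\tilde eY\tilde e)\|_*\le c\Delta$. By (5.4), $Y$ and the errors together contribute at most $c(1+\delta K^{1/2})\Delta$ to $\|\hat f-f\|$.

Let $S_0$ be the version of $S$ with $\tilde e=1$, and put $z_{ab}=u^a\bar v^{\,b}$. Then
$$(S-S_0)N^\dagger=\sum t_{ab}\langle N^\dagger,\pi_{ab}\rangle(\pi_{ab}-z_{ab})+\sum t_{ab}\langle N^\dagger,\pi_{ab}-z_{ab}\rangle z_{ab}.$$
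The matrix $N^\dagger$ satisfies (2.7), since $\mathcal L\Gamma$ is bounded. Given the pilot, the array $\langle N^\dagger,\pi_{ab}\rangle$ thus has covariance at most $cn^{-1}I$. By Lemma 5.2, $\|\pi_{ab}-z_{ab}\|^2\le c\delta$, and so $\|\pi_{ab}-z_{ab}\|_*^2\le c\delta\ell(a)$. The terms of the second sum are orthogonal. Each sum therefore has mean square $*$-norm at most $c\delta K^2/n$. We have shown that
$$\hat f-f=\mathcal R\{S(\tilde eA\tilde e)-A\}+\mathcal RS_0N^\dagger+\text{remainder},\tag{5.7}$$
where the remainder has mean square at most $c\gamma^{-1}(\delta+K^{-1})K^2/n$. The first term depends only on the pilot, and the second has conditional mean zero.

The matrix $S_0N^\dagger$ is of the form $[y]$ with $y$ real. Its diagonal blocks are therefore of the form (2.2), and
$$\|\mathcal RS_0N^\dagger\|^2=\sum_{j,k\ge0}(j+k+1)t_{jk}^2|N^\dagger_{jk}|^2.$$
The entries occurring here equal $N_{jk}$, except that
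$$N^\dagger_{j0}=N_{j0}+N_{j-1,-1},\qquad j\ge2,$$
and $N^\dagger_{0j}$ is its conjugate. Put $\nu_{jk}=2$ if $jk=0$, and $\nu_{jk}=1$ otherwise. Orthonormality and the bound $q\le(1+\delta)^3$ give
$$E|N_{jk}^\dagger|^2\le(1+\delta)^3\nu_{jk}/\{(1-\gamma)n\}.$$

Write $x_{jk}=(j+1)(k+1)/K$. For a bounded Riemann integrable $h$,
$$K^{-2}\sum_{x_{jk}\le1}(j+k+1)\nu_{jk}h(x_{jk})\to2\kappa\int_0^1xh(x)\,dx,\qquad\kappa=2+\sum_{k\ge1}\frac1{(k+1)^2}=1+\frac{\pi^2}6.\tag{5.8}$$
To see this, use symmetry to replace $j+k+1$ by $2j+1$. The normalized sum over $j$ is then a Riemann sum for each $k$, and is dominated by $c(k+1)^{-2}$.

By (5.3), (5.7) and (5.8), on letting $n\to\infty$, then $\delta\to0$ and then $\gamma\to0$, the maximum risk is at most $1+o(1)$ times
$$C^2K^{-p}+\frac{\kappa p^2}{(p+2)(p+4)}\frac{K^2}n .$$
Choose $K$ so that
$$K^{p+2}\sim\frac{nC^2(p+2)(p+4)}{2\kappa p}.\tag{5.9}$$
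The bound is then asymptotic to
$$\frac{p+2}2C^2K^{-p}\sim\Big(\frac{6\kappa}{\pi^2}\Big)^{p/(p+2)}c_*\,n^{-p/(p+2)}.\tag{5.10}$$
This is the upper bound for $R_1$ in Theorem 3.2.

For a calibrated scanner, we know a multiple $e_0$ of $e$, which we scale to have supremum 1. The constant $(e/e_0)^2$ is the mean of $\{e_0(U_i)e_0(V_i)\}^{-1}$. The pilot average of these variables gives $\tilde e$ with $L^{-1}\le\tilde e\le L$ and $E\|e-\tilde e\|_\infty^2\le c/(\gamma n)$. By (5.4), $D$ is then negligible. The same calculation for $\mathcal RS\hat Q$ gives (5.10) with all $\nu_{jk}=1$, that is, with $\kappa=\pi^2/6$.

## 6. Lower bounds.

The following proposition completes the proofs of both theorems.

PROPOSITION 6.1. *Under the conditions of Theorem 3.1, for every finite $r$,*
$$\liminf_{n\to\infty} n^{p/(p+2)}R_r(n)\ge(1+6/\pi^2)^{p/(p+2)}c_*,\qquad\liminf_{n\to\infty} n^{p/(p+2)}R_{\rm cal}(n)\ge c_*.$$
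*The minimax risk over a nonempty open subset of $\mathcal F$ is at least a positive multiple of $n^{-p/(p+2)}$, even if $e=1$ is known.*

PROOF. We use the matrix van Trees inequality; see Gill and Levit (1995). Consider a smooth finite-dimensional model and a compactly supported prior density with Lipschitz square root. The Bayes mean square error matrix is at least $(n\bar{\mathcal I}+\mathcal I_{\rm prior})^{-1}$, where $\bar{\mathcal I}$ is the prior mean of the Fisher information of one observation and $\mathcal I_{\rm prior}$ is the information matrix of the prior.

*The prior.* Fix a small $\varepsilon<\min(1-m,M-1)$ and choose $K$ by (5.9). In this proof $c$ is independent of $\varepsilon$, but $O(\cdot)$ terms need not be. Let
$$\mathcal J=\{(j,k):k\le1/\varepsilon,\ \varepsilon\le x_{jk}\le1-\varepsilon\},\qquad\tau_{jk}^2=n^{-1}\nu_{jk}(x_{jk}^{-p/2}-1).$$
This set has $O(K)$ members, and for large $n$ all have $j>\max(k,r,1)$.

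Let $\xi$ be a bounded symmetric variable of variance 1, whose density has a Lipschitz square root and Fisher information at most $1+\varepsilon$. We use independent copies of $\xi$ throughout. For $(j,k)\in\mathcal J$, give $Pf-1$ the coefficients $(1-\varepsilon)^{1/2}\tau_{jk}\xi$ on $\sqrt2\operatorname{Re}\psi_{jk}$ and $\sqrt2\operatorname{Im}\psi_{jk}$. Take $e\propto1+\eta$, where $\eta$ has coefficients $(\varepsilon n)^{-1/2}\xi$ on $\sqrt2\operatorname{Re}z^j$ and $\sqrt2\operatorname{Im}z^j$ for $(j,0)\in\mathcal J$. Call the vector of all these coefficients $\theta$. The first $r$ harmonic moments of $f$ are zero, and $\|\eta\|_\infty=O(Kn^{-1/2})\to0$.

*Restriction to the class.* The ellipsoid sum for $f$ consists of $O(K)$ independent terms of size $O(1/K)$. By (5.8) and (5.9), its mean is at most $\{1-\varepsilon+o(1)\}C^2$. At each point, $f-1$ is a sum of $O(K)$ independent centred terms of size $O(Kn^{-1/2})$. Since $f$ has degree at most $K$, Markov's inequality for polynomials bounds $\|f-1\|_\infty$ by twice the maximum of $|f-1|$ on a grid of $O(K^4)$ points.

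Let $\Phi(\theta)$ be the larger of $\|f-1\|_\infty/\varepsilon$ and the ellipsoid norm of $f-1$ divided by $C$. Since $n/K^3\approx K^{p-1}$, Hoeffding's inequality shows that $\Pr(\Phi>1-\varepsilon/4)$ decreases faster than any power of $n$.

Multiply the prior density by $\chi^2$, where $\chi=\min\{1,4(1-\Phi)_+/\varepsilon\}$, and renormalize. The new prior is supported in $\Theta$. The gradient of $\chi$ is bounded by a power of $n$ and vanishes off the exceptional event, so $E|\nabla\chi|^2\to0$. Applying the product rule to the square root of the density gives, for large $n$,
$$\mathcal I_{\rm prior}\le(1+c\varepsilon)\Omega+c\varepsilon nI .$$
Here $\Omega$ is diagonal, with entries $\tau_{jk}^{-2}$ for the image coordinates and 0 for the efficiency coordinates.

*The information in the data.* The score in the direction $\dot\theta$ is the centred version of
$$\frac{P\dot f}{Pf}+\Big(\frac{\dot\eta}{1+\eta}\Big)^\oplus .$$
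On the support of the prior, $Pf$, $1+\eta$ and $q$ are within $c\varepsilon$ of 1. The marginals of $\lambda$ are $\sigma$, so the variance of the score is at most $\|P\dot f+\dot\eta^\oplus\|^2+c\varepsilon|\dot\theta|^2$.

Let $\mathcal I_0$ be the matrix of the first quadratic form. By (2.3), it is the identity on the coordinates with $k\ge1$. Each coordinate with $k=0$ is paired with one efficiency coordinate, in a block
$$\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$
The eigenvalues of $\mathcal I_0$ exceed $\frac13$, so $n\bar{\mathcal I}+\mathcal I_{\rm prior}\le(1+c\varepsilon)(n\mathcal I_0+\Omega)$. Eliminating the efficiency coordinate from the block leaves information $1-\frac12=\frac12$. Every image coordinate therefore has Bayes mean square error at least
$$\frac{1-c\varepsilon}{n/\nu_{jk}+\tau_{jk}^{-2}}=(1-c\varepsilon)\frac{\nu_{jk}}n(1-x_{jk}^{p/2}).$$

Multiply by $j+k+1$ and sum over the image coordinates. Let $n\to\infty$ and then $\varepsilon\to0$, arguing as for (5.8). The resulting bound is asymptotic to
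$$\frac{2\kappa K^2}n\int_0^1x(1-x^{p/2})\,dx=\frac{\kappa pK^2}{(p+4)n}\sim\frac{p+2}2C^2K^{-p},$$
which agrees with (5.10).

For $R_{\rm cal}$, omit the efficiency coordinates and set every $\nu_{jk}=1$. Finally, a nonempty open set contains an interior polynomial $f_0$, by Lemma 4.2. Centre the last prior at $f_0$ instead of 1, with $C$ and $\varepsilon$ reduced so that its support lies in the open set and its images are bounded away from zero. Then $\bar{\mathcal I}$ is bounded by a fixed multiple of $I$, and the same inequality gives a lower bound of order $K^2/n$. □

## 7. Closing remarks.

The factor $1+6/\pi^2$ reflects the shape of the JS ellipsoid. The modes $\varphi_{jk}$ with fixed $k$ contribute to the variance in proportion to $(k+1)^{-2}$, and ignorance of the efficiencies counts the first term of this series twice. We have evaluated the constant only in the nearly uniform limit. Elsewhere the data for different $k$ are correlated, and we expect the constant to depend on both $f$ and $e$.

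We do not know whether the centroid suffices at every contrast. Our proof for $M/m\ge3+2\sqrt2$ uses compactness and does not give an explicit number of moments. The range $p\le1$, which includes discontinuous images, is not covered. Finally, the pilot estimate involves a nonconvex minimization, and it would be useful to know whether a practical alternating algorithm achieves the accuracy in Lemma 5.1.

## APPENDIX

PROOF OF PROPOSITION 2.1. Let $\beta'$ be the de la Vallée Poussin mean of $\beta$ whose multiplier is 1 for $|a|\le2K$ and 0 for $|a|\ge4K$. Then $\|\beta'\|\le\|\Pi_{4K}\beta\|$ and $\|\beta-\beta'\|_\infty\le4\|\beta\|_\infty$. Since $\Pi_K\{(\beta-\beta')\Pi_Kh\}=0$,
$$\|\Pi_K(\beta h)\|\le\|\beta'\|\,\|h\|_\infty+4\|\beta\|_\infty\|(I-\Pi_K)h\|.\qquad\square$$

PROOF OF PROPOSITION 2.2. Put $\zeta(u,v)=(1-u\bar v)^{-1}$, so that $|\zeta|^2q\,d\lambda\le c\,d\sigma\,d\sigma$. By (2.1), $\bar\psi_{ab}$ is the sum of $\bar u^av^b\zeta(u,v)$ and the same expression with $u$ and $v$ exchanged. By symmetry, it suffices to bound the norm of the form
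$$(x,y)\mapsto(\mathbb P_n-\mathbb P)\{\bar x(u)y(v)\zeta(u,v)\},\qquad x,y\in V_J,$$
where $\mathbb P_n$ and $\mathbb P$ are the empirical and true distributions.

Divide the ring into $J$ equal arcs with angular midpoints $\vartheta_1,\dots,\vartheta_J$. Each residue class modulo $J$ contains two frequencies of $V_J$. The angular derivatives of $x$ therefore satisfy
$$\sum_a|x^{(k)}(\vartheta_a)|^2\le2J^{2k+1}\|x\|^2.$$
Expanding $x$ and $y$ in Taylor series on each arc bounds the norm of the form by
$$2J\sum_{k,l\ge0}\frac{\pi^{k+l}}{k!\,l!}\|Z^{kl}\|_{\rm op}.$$
Each $Z=Z^{kl}$ is a $J\times J$ matrix with entries $(\mathbb P_n-\mathbb P)(h\zeta1_{ab})$, where $|h|\le1$ and $1_{ab}$ indicates the product of arcs $a$ and $b$. It is enough to prove $E\|Z\|_{\rm op}^2\le c/(nJ)$, uniformly in $h$.

Each entry has variance at most $c/(nJ^2)$. At most $3J$ entries come from equal or adjacent arcs, and their Hilbert–Schmidt norm satisfies the required bound. Set these entries to zero, treat real and imaginary parts separately, and symmetrize with independent Gaussian multipliers. Each observation belongs to just one cell. Given the observations, the symmetrized matrix therefore has independent centred Gaussian entries, with variances at most
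$$s_{ab}=n^{-2}\sum_i(|\zeta|^21_{ab})(U_i,V_i).$$
Theorem 1 of Latała (2005), together with Gaussian concentration, bounds the mean square operator norm of such a matrix by
$$c\Big\{\max_a\sum_bs_{ab}+\max_b\sum_as_{ab}+\Big(\sum_{a,b}s_{ab}^2\Big)^{1/2}\Big\},\tag{A.1}$$
where the sums run over the retained cells.

We have $Es_{ab}\le c/(nJ^2)$. On the retained cells $|u-v|\ge1/J$, so the integral of $|\zeta|^4q\,d\lambda$ over their union is at most $cJ$. The variances of the $s_{ab}$ thus sum to at most $cJ/n^3$. The same is true of the variances of the row sums, and of the column sums. The expectation of (A.1) is consequently at most
$$c\{(nJ)^{-1}+(J/n^3)^{1/2}\}\le2c/(nJ),$$
because $J^3\le n$. □

## REFERENCES

BADAWI, R. D. and MARSDEN, P. K. (1999). Self-normalization of emission data in 3D PET. *IEEE Trans. Nuclear Sci.* **46** 709–712.

BASU, S. and BRESLER, Y. (2000). Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Process.* **9** 1094–1106.

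BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

CAVALIER, L. (2000). Efficient estimation of a density in a problem of tomography. *Ann. Statist.* **28** 630–647.

CAVALIER, L. and HENGARTNER, N. W. (2005). Adaptive estimation for inverse problems with noisy operators. *Inverse Problems* **21** 1345–1361.

CSISZÁR, I. (1975). *I*-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

DEFRISE, M., REZAEI, A. and NUYTS, J. (2012). Time-of-flight PET data determine the attenuation sinogram up to a constant. *Phys. Med. Biol.* **57** 885–899.

DEFRISE, M., TOWNSEND, D. W., BAILEY, D., GEISSBUHLER, A., MICHEL, C. and JONES, T. (1991). A normalization technique for 3D PET data. *Phys. Med. Biol.* **36** 939–952.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

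HOFFMANN, M. and REISS, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.* **36** 310–336.

HOHMANN, D. and HOLZMANN, H. (2016). Weighted angle Radon transform: Convergence rates and efficient estimation. *Statist. Sinica* **26** 157–175.

JOHNSTONE, I. M. and SILVERMAN, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* **18** 251–280.

LATAŁA, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* **133** 1273–1282.

MARR, R. B. (1974). On the reconstruction of a function on a circular domain from a sampling of its line integrals. *J. Math. Anal. Appl.* **45** 357–374.

NATTERER, F. (1993). Determination of tissue attenuation in emission tomography of optically dense media. *Inverse Problems* **9** 731–736.

PESTOV, L. and UHLMANN, G. (2004). On characterization of the range and inversion formulas for the geodesic X-ray transform. *Int. Math. Res. Not.* **2004** 4331–4347.

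PINSKER, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problemy Peredachi Informatsii* **16** 52–68.

SALOMON, A., GOLDSCHMIDT, B., BOTNAR, R., KIESSLING, F. and SCHULZ, V. (2012). A self-normalization reconstruction technique for PET scans using the positron emission data. *IEEE Trans. Med. Imaging* **31** 2234–2240.
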